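# Minimax Denoising Predicts the Phase Transition of Compressed Sensing with Scrambled Fourier Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho, Johnstone and Montanari found that approximate message passing (AMP) with Gaussian measurements has its phase transition at
$$\delta=M(\text{Class}\mid\text{Denoiser}),$$
where $\delta$ is the undersampling ratio and $M$ is the minimax mean squared error (MSE) of the denoiser. We prove this formula for measurements that cost $O(N\log N)$ operations instead of order $N^2$. One flips the signs of the signal at random, permutes it, applies a single real Fourier, cosine or Hadamard transform, and keeps a random subset of the coefficients. The result holds for every Lipschitz denoiser, separable or not, and needs no incoherence assumption on the signal. Earlier results for fast transforms required coordinatewise structure or lost logarithmic factors.

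The permutation cannot be omitted. If the row space of the measurement matrix is determined by $O(N)$ random bits, there is a Lipschitz denoiser with $M=0$ for which AMP never leaves the origin.

## 1. Introduction

In noiseless compressed sensing one observes $y=Ax_0$, where $x_0\in\mathbb R^N$ is unknown and $A$ supplies about $n=\delta N$ equations, with $\delta\in(0,1)$. For structured $x_0$, an algorithm typically succeeds when $\delta$ exceeds a critical value and fails below it.

Donoho, Johnstone and Montanari [DJM13] identified this value for AMP as the minimax MSE of the denoiser. They took $A$ with iid Gaussian entries and assumed that state evolution is valid. Berthier, Montanari and Nguyen [BMN20] later proved state evolution for all Lipschitz denoisers. A dense Gaussian matrix is impractical at the size of an image, however, and there one uses subsampled fast transforms. This paper establishes the formula for such measurements.

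Throughout, $\delta$ is fixed and $N\to\infty$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\odot$ for the entrywise product, and $Z$ for a standard Gaussian vector in $\mathbb R^N$. Scalar functions act on vectors coordinatewise.

### 1.1 Signal models

A *signal class* $\mathcal X=(\mathcal X_N)$ is a sequence of sets $\mathcal X_N\subseteq\mathbb R^N$ closed under multiplication by nonnegative scalars. Examples are vectors with at most $\varepsilon N$ nonzero entries, block-sparse vectors, vectors with at most $\varepsilon N$ jumps, and low-rank matrices.

In [DJM13] such constraints hold on average under a prior. We impose them on each signal. Random signals in $\mathcal X_N$ that are independent of $A$ are covered by conditioning.

### 1.2 Denoising and minimax MSE

A denoiser is a map $\eta(\,\cdot\,;\tau,\sigma):\mathbb R^N\to\mathbb R^N$, with tuning parameter $\tau\in\Theta$ and noise level $\sigma$, such that $\eta(v;\tau,\sigma)=\sigma\eta(v/\sigma;\tau,1)$. We call it *Lipschitz* if for each $\tau$ there is an $L$, independent of $N$, with
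$$\|\eta(v;\tau,\sigma)-\eta(v';\tau,\sigma')\|\le L\big(\|v-v'\|+\sqrt N|\sigma-\sigma'|\big).\tag{1.1}$$
It then extends continuously to $\sigma=0$. Its risk and minimax MSE are
$$R_N(x;\tau)=\frac1N\mathbb E\|\eta(x+Z;\tau,1)-x\|^2,\qquad M(\mathcal X|\eta)=\inf_{\tau\in\Theta}\limsup_{N\to\infty}\sup_{x\in\mathcal X_N}R_N(x;\tau).$$

**Example 1.1.** Condition (1.1) holds for soft, positive soft, firm and block soft thresholding, and for block James–Stein shrinkage. It also holds for monotone regression, total variation denoising, and firm thresholding in any orthonormal basis.

### 1.3 Scrambled transforms and AMP reconstruction

Call a sequence of orthogonal $N\times N$ matrices $F$ *flat* if
$$\max_{j,i}|F_{ji}|=O(N^{-1/2}),\qquad \|F\odot F-N^{-1}\mathbf 1\mathbf 1^{\mathsf T}\|\to0.\tag{1.2}$$
The second norm vanishes for the Walsh–Hadamard transform. By the double-angle formulas it is $O(N^{-1/2})$ for the Hartley (real Fourier) and discrete cosine transforms.

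Let $D$ be a diagonal matrix of uniform random signs and $\Pi$ a uniform random permutation matrix. Let $\lambda_1,\dots,\lambda_N$ be iid with the Marchenko–Pastur law. This law has mass $1-\delta$ at zero and density
$$\frac{\delta}{2\pi\lambda}\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}\quad\text{on }[\lambda_-,\lambda_+],\qquad\lambda_\pm=(1\pm\delta^{-1/2})^2.$$
With $D,\Pi,\lambda$ independent and $F$ flat, the *scrambled ensemble* is
$$A=\operatorname{diag}(\sqrt\lambda)\,U,\qquad U=F\,\Pi D.\tag{1.3}$$
The sensor records each coefficient of $Ux_0$ with probability $\delta$, which gives $(1+o_P(1))n$ measurements. The decoder can apply the nonzero weights afterwards.

From a starting point $x^0$ and $z^{-1}=0$, AMP computes
$$z^t=y-Ax^t+\mathsf b_tz^{t-1},\qquad y^t=x^t+A^{\mathsf T}z^t,\qquad x^{t+1}=\eta(y^t;\tau,\hat\sigma_t),\tag{1.4}$$
where $\hat\sigma_t=\|z^t\|/\sqrt n$. We allow two rules for the memory coefficient. Both set $\mathsf b_{t+1}=0$ if $\hat\sigma_t=0$.

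**(D)** The rule of [DJM13] is $\mathsf b_{t+1}=n^{-1}\operatorname{div}\eta(y^t;\tau,\hat\sigma_t)$. We allow it when $\eta$ applies a fixed map to blocks of fixed size, and the divergence of that map is bounded, is continuous almost everywhere, and has a limit at infinity. For blocks of size one the limits at $\pm\infty$ may differ. This covers the first five denoisers of Example 1.1.

**(H)** A general Lipschitz map has a divergence only almost everywhere, so we estimate its mean instead. Set aside $m=\lceil\log N\rceil$ further measurements $\langle s_l,x_0\rangle$ for each iteration, where the $s_l$ are independent uniform sign vectors. Let $\mathsf b_{t+1}$ be the point of $[-L/\delta,L/\delta]$ nearest to
$$\frac1{mn\hat\sigma_t^2}\sum_{l=1}^m\langle s_l,y^t-x_0\rangle\langle s_l,x^{t+1}-x_0\rangle.$$
This rule is allowed for every Lipschitz denoiser, and it does not change the limiting ratio $\delta$.

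For the transforms above, an iteration costs one denoiser call and $O(N\log N)$ operations.

### 1.4 Phase transition for AMP

**Theorem 1.1 (Phase transition formula).** *Let $\mathcal X$ be a signal class and $\eta$ a Lipschitz denoiser. Run AMP on the scrambled ensemble with an allowed memory rule.*

*(a) If $\delta>M(\mathcal X|\eta)$, there are $\tau\in\Theta$ and $\rho<1$ such that, for every $t$ and $\xi>0$,*
$$\sup_{x_0\in\mathcal X_N,\ x^0\in\mathbb R^N}\mathbb P\big\{\|x^t-x_0\|^2>(\rho^t+\xi)\|x^0-x_0\|^2\big\}\to0.$$

*(b) If $\delta<M(\mathcal X|\eta)$, then for every $\tau$ there are, along a subsequence of dimensions, $x_0\in\mathcal X_N$ and $x^0\ne x_0$ such that, for every $t$,*
$$\mathbb P\big\{\|x^t-x_0\|^2\ge\tfrac12\|x^0-x_0\|^2\big\}\to1.$$

As in [DJM13], $N$ tends to infinity before $t$ does. The free starting point corresponds to their definition of the threshold through the highest fixed point of state evolution. For any particular start, including $x^0=0$, Theorem 4.1 shows that the error follows the same recursion as for a Gaussian matrix.

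The most common fast ensemble uses signs but no permutation. For it the formula is false.

**Theorem 1.2.** *Let $A$ be any random matrix with $N$ columns. Suppose that, with probability tending to one, $\|A\|\le K$ and the row space of $A$ lies in a deterministic family of at most $e^{KN}$ subspaces of dimension at most $(1-c)N$, where $K,c>0$ are constants. Then there are a Lipschitz denoiser and a class with $\mathcal X_N\neq\{0\}$ and $M(\mathcal X|\eta)=0$ for which, with probability tending to one, AMP started at zero has $x^t=0$ for all $t$. This holds for every choice of memory coefficients.*

The theorem applies to $\operatorname{diag}(\sqrt\lambda)FD$, and to $\operatorname{diag}(\sqrt\lambda)FD_k\cdots FD_1$ for every fixed $k$.

### 1.5 Contributions

1. *The formula at near-linear cost.* Theorem 1.1 replaces the Gaussian matrix by one fast transform, with no loss in the threshold.
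2. *State evolution for non-separable maps and structured matrices.* Theorem 3.1 covers arbitrary Lipschitz maps with memory. Its proof runs an independent *coordinatewise* iteration on $F$ and matches its rows to those of the ideal Gaussian process. The matching permutation turns out to be exactly uniform.
3. *A limit to universality.* Random signs suffice for coordinatewise iterations [DSL24]. Theorem 1.2 shows that they do not suffice for all Lipschitz denoisers. The denoiser used in that theorem is not claimed to be efficiently computable.

### 1.6 Related literature

AMP was introduced in [DMM09], and its use with general denoisers was developed in [DJM13, MMB16]. For Gaussian matrices, state evolution was proved in [BM11] for separable maps and in [BMN20] for non-separable ones. Finite-sample bounds appear in [Ree25]. Non-separable maps have also been treated for rotationally invariant matrices [FPRSS18] and, under structural conditions on the maps, for matrices with independent entries [LWF25]. These ensembles are dense.

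That partial Fourier matrices share the Gaussian transition of $\ell_1$ minimization was observed numerically in [DT09]. See [PC26] for recent work on basis pursuit with structured measurements. The closest rigorous results to ours are the universality theorems of [DLS23, DSL24, WZF24, GJKP26] for structured matrices, which concern coordinatewise nonlinearities. For general sets, fast transforms match Gaussian embeddings up to logarithmic factors [ORS18]. Scrambled transforms were used in [CRT06, DGNT12]. We know of no earlier sharp threshold for general non-separable denoisers under a fast transform.

Several ingredients are borrowed. The divergence-free form of the iteration comes from orthogonal and vector AMP [MP17, RSF19]. Takeuchi [Tak19] showed that AMP takes this form under the Marchenko–Pastur law. Lemma 2.1 is a relative of asymptotic freeness for such transforms [AF14], but allows dependent diagonal matrices. Proposition 2.2 uses the Malliavin–Stein method [NP12]. Section 3 combines the Rosenblatt transform [Ros52] with the gradual sampling of a random permutation, a standard device in cryptography.

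## 2. Scalar-separable iterations

We first study coordinatewise iterations, without signs or a permutation. We must allow deterministic inputs that are concentrated on a few coordinates, so we give a direct proof.

An array of rows $v_i\in\mathbb R^k$, $i\le N$, *converges* to a random vector $V$ if its empirical law tends to the law of $V$ in quadratic Wasserstein distance, in probability. It suffices that averages of bounded Lipschitz functions converge in probability and that the squares are uniformly integrable:
$$\lim_{R\to\infty}\limsup_N\frac1N\sum_i\mathbb E\big[\|v_i\|^2\mathbf 1\{\|v_i\|>R\}\big]=0.$$
A convergent array has squared norm $o_P(N)$ on any set of $o(N)$ rows.

We use the Gaussian Poincaré inequality $\mathbb E|\theta-\mathbb E\theta|^p\le C_p\mathbb E\|\nabla\theta\|^p$, $p\ge2$. For bounded measurable $\psi:\mathbb R\to\mathbb R$, let $\gamma(\psi)$ be its standard Gaussian mean, and put
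$$\psi^\sharp(x)=e^{x^2/2}\int_x^\infty(\psi(s)-\gamma(\psi))e^{-s^2/2}\,ds.$$
This function is bounded. It lies in $C_c^\infty$ if $\psi\in C_c^\infty$ and $\gamma(\psi)=0$. For a standard Gaussian vector $\omega$, integration by parts gives
$$\mathbb E\big[(\psi(\omega_j)-\gamma(\psi))\,\theta\big]=\mathbb E\big[\psi^\sharp(\omega_j)\,\partial_{\omega_j}\theta\big].\tag{2.1}$$

### 2.1 Products of transforms and diagonal matrices

In this subsection all randomness comes from one standard Gaussian vector. We use three terms.

- A random variable is *subpolynomial* if its $L^p$ norm is $O(N^\epsilon)$ for all $p<\infty$ and $\epsilon>0$.
- A random vector $d\in\mathbb R^N$ is *regular* if it is a $C^1$ function of the Gaussian vector and $\|d\|_\infty+\|\nabla d\|$ is subpolynomial.
- A variable $S\ge0$ is *small* if $S/N$ is subpolynomial and $\mathbb ES=O(N^{1-c})$ for some $c>0$.

Entrywise products of regular vectors are regular. By Cauchy–Schwarz, smallness is preserved by sums, by subpolynomial factors, and by $S\mapsto\sqrt{NS}$. Write $\|X\|_4^4=\sum_{a,b}X_{ab}^4$, and let $\operatorname{dg}X$ be the vector of diagonal entries of $X$.

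A *word of length $k$* is a product $X=F_0\Delta_1F_1\cdots\Delta_kF_k$. Here $F_l\in\{F,F^{\mathsf T}\}$ and $\Delta_l=\operatorname{diag}(d_l)$, with $d_l$ regular and $\mathbb Ed_l=0$. No independence is assumed.

**Lemma 2.1.** *Let $X$ be a word of length $k$, let $\Delta=\operatorname{diag}(d)$ with $d$ regular, and let $B$ be deterministic with subpolynomial norm. Then $\|X\|_4^4$ is small. If $k\ge1$, so is $\|\operatorname{dg}(X\Delta B)\|^2$.*

*Proof.* Let $(A_k)$ be the first claim for all words of length at most $k$. Then $(A_0)$ follows from (1.2).

First, $(A_k)$ implies that, for words of length $k$,
$$\|\operatorname{dg}(X\Delta B)-\mathbb E\operatorname{dg}(X\Delta B)\|^2\ \text{ is small.}\tag{2.2}$$
Indeed, the Jacobian of $\operatorname{dg}(X\Delta B)$ is a sum of terms $(X'\odot Y^{\mathsf T})\nabla d'$. There is one for each factorization $X\Delta B=X'\operatorname{diag}(d')Y$ at a diagonal factor. Each $X'$ is a word of length at most $k$, and
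$$\|X'\odot Y^{\mathsf T}\|_F^2\le\|X'\|_4^2\|Y\|_4^2\le\sqrt{N\|X'\|_4^4}\,\|Y\|^2.$$
The Poincaré inequality gives (2.2).

Now assume $(A_{k-1})$ and write $X=F_0\Delta_1X^-$. Then
$$\operatorname{tr}(X\Delta B)=\langle d_1,\operatorname{dg}(X^-\Delta BF_0)\rangle.$$
Since $\mathbb Ed_1=0$, we may center the second vector when taking expectations. By (2.2) for $X^-$,
$$|\mathbb E\operatorname{tr}(X\Delta B)|\ \text{ is small.}\tag{2.3}$$
Taking $\Delta=I$ and $B=\mathbb EX^{\mathsf T}$ shows that $\|\mathbb EX\|_F^2$ is small, and hence so is $\|\mathbb EX\|_4^4$.

For the fluctuations write $X=X_l'\Delta_lX_l''$. The Poincaré inequality with $p=4$, summed over the entries, gives
$$\mathbb E\|X-\mathbb EX\|_4^4\le C\sum_l\mathbb E\Big[\|\nabla d_l\|^4\,\big\|(X_l'\odot X_l')(X_l''\odot X_l'')\big\|_F^2\Big].$$
The squared Frobenius norm is at most $\|X_l'\|_4^4\|X_l''\|^4$, which is small because $X'_l$ is shorter than $X$. This proves $(A_k)$.

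Finally let $v=\mathbb E\operatorname{dg}(X\Delta B)$. Then $\|v\|^2=\mathbb E\operatorname{tr}(X\Delta B\operatorname{diag}(v))$ is small by (2.3). Together with (2.2), this gives the second claim. ∎

### 2.2 State evolution in the separable case

Fix $T$ and the following data, for $0\le s\le t\le T$:

- functions $\psi_{ts}\in C_c^\infty(\mathbb R)$ with $\gamma(\psi_{ts})=0$;
- smooth scalar functions $\varphi_t(h^{<t};w^{\le t})$ with bounded first and second derivatives;
- deterministic $u^t\in\mathbb R^N$ with $\langle u^s,u^t\rangle/N\to\beta_{st}$ and $\sum_je^{|(Fu^t)_j|}=O(N)$.

Let $H\sim\mathsf N(0,\Sigma)$ and $W\sim\mathsf N(0,I)$ be independent vectors indexed by $0,\dots,T$. Write $\partial_r$ for the derivative in $h^r$. Evaluate each $\varphi_t$ at $(H,W)$, put $\alpha_{st}=\mathbb E\varphi_s\varphi_t+\beta_{st}$, and assume
$$\mathbb E\varphi_t=0,\qquad\mathbb E\,\partial_r\varphi_t=0,\tag{2.4}$$
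$$\Sigma_{tt'}=\sum_{s\le t,\ s'\le t'}\gamma(\psi_{ts}\psi_{t's'})\,\alpha_{ss'}.\tag{2.5}$$
For independent standard Gaussian vectors $\omega,w^0,\dots,w^T\in\mathbb R^N$, define
$$a^t=u^t+\varphi_t(h^{<t};w^{\le t})-\mathbb E\varphi_t(h^{<t};w^{\le t}),\qquad \hat a^t=Fa^t,\qquad h^t=F^{\mathsf T}\sum_{s\le t}\psi_{ts}(\omega)\odot\hat a^s.\tag{2.6}$$

**Proposition 2.2.** *The array $(h_i,w_i)$ converges to $(H,W)$, and $\|\mathbb E\varphi_t(h^{<t};w^{\le t})\|=o(\sqrt N)$. For every bounded measurable $\psi$,*
$$\frac1N\sum_j\psi(\omega_j)\hat a_j^s\hat a_j^{s'}\to\gamma(\psi)\alpha_{ss'}\quad\text{in }L^1.\tag{2.7}$$

*Proof.* **Step 1: moments.** By the chain rule,
$$\nabla\hat a^t=F\Big[\sum_{r<t}\operatorname{diag}(\partial_r\varphi_t)\nabla h^r+\sum_{r\le t}\operatorname{diag}(\partial_{w^r}\varphi_t)\nabla w^r\Big],$$
$$\nabla h^t=F^{\mathsf T}\sum_{s\le t}\Big[\operatorname{diag}(\psi_{ts}(\omega))\nabla\hat a^s+\operatorname{diag}(\psi'_{ts}(\omega)\odot\hat a^s)\nabla\omega\Big].$$
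So each $N\times N$ block of $\nabla\hat a^t$ is a sum of boundedly many matrices $B\operatorname{diag}(c)$. Here $\|B\|\le C$, and $c$ is either $\mathbf 1$ or $\psi'_{rs}(\omega)\odot\hat a^s$ with $s<t$. The same holds for $\nabla h^t$ with $s\le t$.

The row and column sums of $B\odot B$ are bounded. Jensen's inequality therefore gives $\sum_j(\sum_lB_{jl}^2c_l^2)^{p/2}\le C_p\sum_l|c_l|^p$. Since $\mathbb E\hat a^t=Fu^t$, the Poincaré inequality and induction yield, for all $p\ge2$,
$$\sum_j\mathbb E|\hat a_j^t|^p+\sum_i\mathbb E|h_i^t-\mathbb Eh_i^t|^p\le C_pN.\tag{2.8}$$
In particular all the Jacobians have subpolynomial norm, and the vectors $\hat a^t$ and $\partial_r\varphi_t$ are regular.

**Step 2: the induction.** We prove by induction on $t$ that $\|\mathbb Eh^r\|=o(\sqrt N)$ for $r\le t$, and that every Lipschitz $\theta$ satisfies
$$\frac1N\sum_i\big|\mathbb E\theta(h_i^{\le t},w_i)-\mathbb E\theta(H^{\le t},W)\big|^2\to0.\tag{2.9}$$
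The first statement and (2.8) give uniform integrability of squares. Empirical averages of Lipschitz functions have vanishing variance by the Poincaré inequality. The two statements thus imply convergence of the array. They are trivial for $t=-1$.

Assume them for $t-1$. By (2.4), for $s,s'\le t$, the expectations of the vectors $\varphi_s$ and $\partial_r\varphi_s$ have norm $o(\sqrt N)$. Also
$$\mathbb E\langle\hat a^s,\hat a^{s'}\rangle/N=\mathbb E\langle a^s,a^{s'}\rangle/N\to\alpha_{ss'}.$$

Unfolding the chain rule gives, for $s\le t$,
$$\nabla_\omega\hat a^s=\sum X\operatorname{diag}(c),\qquad\nabla_\omega h^s=F^{\mathsf T}\operatorname{diag}\Big(\sum_{s'\le s}\psi'_{ss'}(\omega)\odot\hat a^{s'}\Big)+\sum X\operatorname{diag}(c).\tag{2.10}$$
Each $X$ has the form of a word of length at least one, except that its diagonal factors may not be exactly centered. These factors are bounded, and their means have Frobenius norm $o(\sqrt N)$.

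Centering them changes $X$ by a matrix $E$ with $\|E\|\le C$ and $\|E\|_F=o(\sqrt N)$. If $\sum_j\mathbb Ev_j^4=O(N)$, truncation at level $R$ gives
$$\mathbb E\|E\operatorname{diag}(v)\|_F^2\le R^2o(N)+CN/R^2,$$
so this quantity is $o(N)$. We may therefore apply Lemma 2.1. Using also $\sum_jX_{jj}^2c_j^2\le\|X\|_4^2\|c\|_4^2$, we obtain
$$\mathbb E\|\operatorname{dg}\nabla_\omega\hat a^s\|^2=o(N),\qquad\mathbb E\|\operatorname{dg}(X\operatorname{diag}(c\odot c^r)F)\|^2=o(N),\tag{2.11}$$
where $c^r=\sum_{s\le r}\psi_{rs}^\sharp(\omega)\odot\hat a^s$ and $r\le t$.

**Step 3: proof of (2.7) for $s,s'\le t$.** By (2.1) and (2.11),
$$\mathbb E\sum_j(\psi(\omega_j)-\gamma(\psi))\hat a_j^s\hat a_j^{s'}=\mathbb E\sum_j\psi^\sharp(\omega_j)\,\partial_{\omega_j}(\hat a_j^s\hat a_j^{s'})=o(N).$$
Thus the expectations in (2.7) converge. For $\psi\in C_c^\infty$ the variance vanishes by the Poincaré inequality. For general $\psi$, approximate it by $\psi_1\in C_c^\infty$ and apply convergence of expectations to $|\psi-\psi_1|$ with $s=s'$.

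**Step 4: Gaussianity.** Let $\theta$ be bounded and $C^1$ with bounded gradient, evaluated at $(h_i^{\le t},w_i)$. For $r\le t$, (2.1) gives
$$\mathbb E[h_i^r\theta]=\mathbb E[e_i^r\theta]+\sum_{r'\le t}\mathbb E[\Gamma_i^{rr'}\partial_{r'}\theta],\tag{2.12}$$
where
$$e^r=F^{\mathsf T}\sum_{s\le r}\psi_{rs}^\sharp(\omega)\odot\operatorname{dg}\nabla_\omega\hat a^s,\qquad\Gamma^{rr'}=\operatorname{dg}\big(\nabla_\omega h^{r'}\operatorname{diag}(c^r)F\big).$$
By (2.11), $\mathbb E\|e^r\|^2=o(N)$. Taking $\theta=1$ gives $\|\mathbb Eh^r\|=o(\sqrt N)$.

By (2.10) and (2.11), up to an error of mean squared norm $o(N)$,
$$\Gamma^{rr'}=(F\odot F)^{\mathsf T}\sum_{s,s'}(\psi_{rs}^\sharp\psi'_{r's'})(\omega)\odot\hat a^s\odot\hat a^{s'}.$$
We have $\gamma(\psi_{rs}^\sharp\psi'_{r's'})=\gamma(\psi_{rs}\psi_{r's'})$. Hence (1.2), (2.7) and (2.5) show that the numbers
$$\epsilon_i=\sum_r\mathbb E|e_i^r|+\sum_{r,r'}\mathbb E|\Gamma_i^{rr'}-\Sigma_{rr'}|$$
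have average tending to zero.

Now let $\theta$ have bounded first and second derivatives, and take $H$ independent of everything else. By (2.12),
$$\frac d{dp}\mathbb E\theta(\sqrt p\,h_i+\sqrt{1-p}\,H,w_i)=\frac1{2\sqrt p}\sum_r\mathbb E[e_i^r\partial_r\theta]+\frac12\sum_{r,r'}\mathbb E[(\Gamma_i^{rr'}-\Sigma_{rr'})\partial_r\partial_{r'}\theta].$$
Integrating over $p\in(0,1)$ bounds the $i$th difference in (2.9) by $C_\theta\epsilon_i$. Uniform approximation extends convergence of the average difference to all Lipschitz $\theta$. Uniform integrability upgrades it to (2.9). ∎

## 3. Non-separable iterations

We now restore the signs and the permutation and allow arbitrary Lipschitz maps. Let $\psi_{ts}$ be bounded measurable functions with $\gamma(\psi_{ts})=0$. Let $f_t:(\mathbb R^N)^t\to\mathbb R^N$ be $L$-Lipschitz with $\|f_t(0)\|\le L\sqrt N$, where $f_0$ is a constant vector. With $\omega$ standard Gaussian and independent of $U=F\Pi D$, consider
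$$a^t=f_t(h^{<t}),\qquad h^t=U^{\mathsf T}\sum_{s\le t}\psi_{ts}(\omega)\odot Ua^s,\qquad0\le t\le T.\tag{3.1}$$
Let $\bar h=(\bar h^0,\dots,\bar h^T)$ have iid $\mathsf N(0,\Sigma)$ rows, and put $\bar a^t=f_t(\bar h^{<t})$.

**Theorem 3.1.** *Suppose that $\mathbb E\langle\bar a^s,\bar a^t\rangle/N\to\alpha_{st}$ and $\mathbb E\langle\bar a^s,\bar h^t\rangle/N\to0$ for all $s,t$, and that (2.5) holds. Then, for every sequence of $N^{-1/2}$-Lipschitz functions $\Phi$ and every bounded measurable $\psi$,*
$$\Phi(h)-\mathbb E\Phi(\bar h)\to0,\qquad\frac1N\sum_j\psi(\omega_j)(Ua^s)_j(Ua^t)_j\to\gamma(\psi)\alpha_{st}$$
*in probability.*

### 3.1 Matching two arrays by a uniform permutation

**Lemma 3.2.** *Fix $m$. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$ be a filtration, and let $X^k,Y^k\in\mathbb R^N$ be $\mathcal F_k$-measurable for $1\le k\le m$. Suppose that, for each $k$, one of these two vectors is $\mathcal F_{k-1}$-measurable and the other is standard Gaussian and independent of $\mathcal F_{k-1}$. Suppose that both arrays converge to $\mathsf N(0,I_m)$.*

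*Then, on an enlarged probability space, there is a uniform permutation $\pi$, independent of $\mathcal F_0$, with $\sum_i\|X_i-Y_{\pi(i)}\|^2=o_P(N)$.*

*Proof.* Fix an integer $K$. We build nested partitions of the row indices of each array, with the cells of one paired to the cells of the other. At level zero each side has one cell. At level $k$, sort every cell by column $k$, breaking ties by index, and cut it into $K$ consecutive groups whose sizes differ by at most one. Use the same sizes on both sides and pair the groups in order.

Let $\mathcal S_k$ be the set of permutations that map each level-$k$ cell onto its partner. Given $\mathcal F_m$, draw $\pi$ uniformly from $\mathcal S_m$.

Suppose that $\pi$ is uniform on $\mathcal S_k$ given $\mathcal F_k$. Given $\mathcal F_{k-1}$, the refinement on one side is fixed. On the other side it is uniform among all refinements with the prescribed sizes. The corresponding sets $\mathcal S_k$ have equal cardinality and partition $\mathcal S_{k-1}$. Hence $\pi$ is uniform on $\mathcal S_{k-1}$ given $\mathcal F_{k-1}$. By downward induction, $\pi$ is uniform given $\mathcal F_0$.

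Let $B_1,\dots,B_K$ be consecutive intervals of Gaussian measure $1/K$. We claim that, on either side, the cell labelled $(l_1,\dots,l_k)$ differs by $o_P(N)$ indices from the set of rows whose first $k$ entries lie in $B_{l_1}\times\dots\times B_{l_k}$. Assume this for the parent cell. Convergence of the array then puts $NK^{-k}+o_P(N)$ of its $k$th entries in each interval. The sorted groups have sizes $NK^{-k}+O(1)$. Both partitions respect the order of the entries, so they agree up to $o_P(N)$ indices.

It follows that
$$\frac1N\sum_i\min(1,\|X_i-Y_{\pi(i)}\|)\le\frac mK\sum_l\min(1,|B_l|)+o_P(1).$$
The first term on the right tends to zero as $K\to\infty$. Let $K$ grow sufficiently slowly with $N$. Then all but $o_P(N)$ rows are matched within $o(1)$, and the remaining rows have squared norm $o_P(N)$. ∎

### 3.2 Proof of Theorem 3.1

It suffices to prove the claims along a further subsequence of any given subsequence, so we extract subsequences freely.

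Apply Gram–Schmidt to the coordinates of $H\sim\mathsf N(0,\Sigma)$. This gives independent standard normals $G^t=\ell_t(H^{\le t})$ with $\ell_t$ linear. We omit $G^t$, and the corresponding vectors below, whenever $H^t$ is a linear combination of its predecessors. Each $H^t$ is a linear combination of $G^{\le t}$. Draw $D$ independently of $\bar h$ and put $\bar g^t=D\,\ell_t(\bar h^{\le t})$. These are independent standard Gaussian vectors, independent of $D$.

**Step 1: separate the large coordinates.** Put $m^t=\mathbb E\bar a^t$, so that $\|m^t\|=O(\sqrt N)$. The Poincaré inequality gives $\mathbb E|\bar a_i^t-m_i^t|^4\le C$ for every $i$. Only the deterministic means can therefore prevent uniform integrability.

Along a subsequence, the empirical law of the rows $m_i$ has a weak limit $\nu$. Let $R_N\to\infty$ so slowly that
$$\frac1N\sum_i\|m_i\|^2\mathbf 1\{\|m_i\|\le R_N\}\to\int\|x\|^2\,d\nu.$$
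The set $I=\{i:\|m_i\|>R_N\}$ has size $o(N)$, and the rows $\bar a_i$ with $i\notin I$ have uniformly integrable squares. We may assume that $N^{-1}\sum_{i\in I}m_i^sm_i^t\to\beta_{st}$.

Averages of bounded Lipschitz functions of $(D_{ii}\bar a_i,\bar g_i)$ have vanishing variance. To see this, first condition on $\bar h$ and then apply the Poincaré inequality to the conditional mean. Along a further subsequence, this array restricted to $I^c$ converges to some $(Q,G)$. Sign symmetry and the hypotheses give
$$\mathbb EQ^t=0,\qquad\mathbb EQ^sG^t=0,\qquad\mathbb EQ^sQ^t+\beta_{st}=\alpha_{st}.\tag{3.2}$$
Moreover $G^t$ is independent of $(Q^{\le t},G^{<t})$, because $\bar g^t$ is independent of $(D,\bar a^{\le t},\bar g^{<t})$.

**Step 2: represent the limit by scalar functions.** Take independent uniform variables $\Xi^t$. Apply to $Q^t$ its conditional distribution function given $(Q^{<t},G^{<t})$, using $\Xi^t$ to randomize across atoms. Then apply the Gaussian quantile function. This defines
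$$W^t=r_t(Q^{\le t},G^{<t},\Xi^t).$$
The variables $W^0,G^0,W^1,G^1,\dots$ are independent standard normals, and $Q^t$ is a measurable function of $(G^{<t},W^{\le t})$.

Attach iid uniform variables $\xi_i^t$ to the rows. Approximate $r_t$ in $L^2$ by bounded continuous functions $r_{t,N}$, improving the approximation sufficiently slowly with $N$. Set
$$\bar w_i^t=r_{t,N}(D_{ii}\bar a_i^{\le t},\bar g_i^{<t},\xi_i^t).$$
Then
$$(D_{ii}\bar a_i,\bar g_i,\bar w_i)_{i\notin I}\ \text{ converges to }\ (Q,G,W).\tag{3.3}$$

Fix $\epsilon>0$. There are smooth functions $\varphi_t(G^{<t};W^{\le t})$ with bounded first and second derivatives such that $\mathbb E(\varphi_t-Q^t)^2\le\epsilon^2$ and (3.2) holds *exactly* with $\varphi_t$ in place of $Q^t$. To construct them:

1. Orthonormalize $Q^0,\dots,Q^T$ in order, skipping dependent variables.
2. Approximate each basis element by a $C_c^\infty$ function of the same arguments.
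3. Subtract its projection onto the constants and the $G^r$.
4. Orthonormalize again in order, and form the original linear combinations.

View $\varphi_t$ as a function of $(H^{<t};W^{\le t})$ through the forms $\ell_r$. Since $\mathbb E\,\partial_{G^r}\varphi_t=\mathbb EG^r\varphi_t=0$, condition (2.4) holds.

In the same way, choose mean-zero $\psi_{ts}^\epsilon\in C_c^\infty$ within $\epsilon$ of $\psi_{ts}$ in Gaussian $L^2$ norm and with the same Gram matrix. Then (2.5) is preserved.

**Step 3: run a separable iteration.** Draw a uniform injection $\iota:I\to\{1,\dots,N\}$. Let $u^t$ have the entry $D_{ii}m_i^t$ at $\iota(i)$ for each $i\in I$, and zeros elsewhere.

By (1.2) and the random signs, each $(Fu^t)_j$ is sub-Gaussian with bounded variance proxy. Hence $N^{-1}\sum_je^{|(Fu^t)_j|}$ is bounded in probability.

Run (2.6) with $u^t$, $\varphi_t$, $\psi_{ts}^\epsilon$ and new Gaussian vectors $\omega,w^t$, taking its expectations conditionally on $(D,\iota)$. Call the iterates $a_\circ^t,h_\circ^t$, and put $g_\circ^t=\ell_t(h_\circ^{\le t})$. Proposition 2.2 holds for every deterministic sequence $u^t$ obeying a given bound, and hence uniformly over such sequences. Its conclusions therefore hold here in probability.

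**Step 4: construct the permutation.** Let $\mathcal F_0$ be generated by $(\omega,D,\iota,\xi)$, and reveal $w^0,\bar g^0,w^1,\bar g^1,\dots$ in this order. Consider the arrays
$$X=(\bar w^0,\bar g^0,\bar w^1,\bar g^1,\dots)\ \text{ on }I^c,\qquad Y=(w^0,g_\circ^0,w^1,g_\circ^1,\dots)\ \text{ on }\iota(I)^c.$$
The vector $\bar w^t$ is known before $w^t$ is revealed, and $g_\circ^t$ is known before $\bar g^t$ is revealed. Both arrays converge to a standard Gaussian law.

Lemma 3.2 gives a bijection $I^c\to\iota(I)^c$ that is uniform given $\mathcal F_0$. Together with $\iota$, it defines a uniform permutation $\pi$ independent of $(\omega,D)$. Define $\Pi$ by $(\Pi v)_{\pi(i)}=v_i$. Then $(\omega,\Pi,D)$ has exactly the law required in (3.1).

The matched rows have total squared distance $o_P(N)$. On $I$ and $\iota(I)$, everything except the means $m^t$ and their copies $u^t$ has squared norm $o_P(N)$. By (3.3) and Proposition 2.2,
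$$\|\Pi D\bar h^t-h_\circ^t\|=o_P(\sqrt N),\qquad\|\Pi D\bar a^t-a_\circ^t\|\le(\epsilon+o_P(1))\sqrt N.\tag{3.4}$$

**Step 5: compare with the true iteration.** By (2.7),
$$\|(\psi_{ts}^\epsilon-\psi_{ts})(\omega)\odot Fa_\circ^s\|^2\le(\epsilon^2\alpha_{ss}+o_P(1))N.$$
Substitute this and (3.4) into the equation defining $h_\circ^t$. We get
$$\Big\|\bar h^t-U^{\mathsf T}\sum_{s\le t}\psi_{ts}(\omega)\odot Uf_s(\bar h^{<s})\Big\|\le(C\epsilon+o_P(1))\sqrt N,$$
where $C$ does not depend on $\epsilon$.

Thus $\bar h$ solves (3.1) approximately. Since the $f_s$ are Lipschitz and the $\psi_{ts}$ are bounded, induction gives
$$\|h^t-\bar h^t\|+\|Ua^t-Fa_\circ^t\|\le(C\epsilon+o_P(1))\sqrt N.$$
The variable $\Phi(\bar h)$ concentrates by the Poincaré inequality, and (2.7) applies to $Fa_\circ^t$. The law of the true iteration does not depend on $\epsilon$. Letting $\epsilon\to0$ proves both claims. ∎

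## 4. The phase transition from state evolution

### 4.1 State evolution

AMP commutes with positive rescaling of $(x_0,x^0)$, so we normalize $\|x^0-x_0\|^2=n$. Define
$$\sigma_0=1,\qquad\sigma_{t+1}^2=\frac1n\mathbb E\|\eta(x_0+\sigma_tZ;\tau,\sigma_t)-x_0\|^2.\tag{4.1}$$

**Theorem 4.1.** *Run AMP as in Theorem 1.1, with deterministic sequences $x_0,x^0$ for which each $\sigma_t$ stays bounded as $N\to\infty$. Then, for every $t$ and every sequence of $N^{-1/2}$-Lipschitz functions $\Phi$, in probability,*
$$\Phi(y^t)-\mathbb E\Phi(x_0+\sigma_tZ)\to0,\qquad\hat\sigma_t-\sigma_t\to0,\qquad\frac1n\|x^t-x_0\|^2-\sigma_t^2\to0.$$

*Proof.* Again we may pass to subsequences. The maps $\eta_t(h)=\eta(x_0+h;\tau,\sigma_t)-x_0$ are $L$-Lipschitz, and (4.1) gives $\|\eta_t(0)\|=O(\sqrt N)$.

Put $\bar q^0=x^0-x_0$ and $\bar q^{t+1}=\eta_t(\bar h^t)$. Define the row covariance of $\bar h$ recursively, together with numbers $b_t$, by
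$$\Sigma_{st}=\lim\frac1n\mathbb E\langle\bar q^s,\bar q^t\rangle,\qquad b_{t+1}=\lim\frac{\mathbb E\langle\bar h^t,\bar q^{t+1}\rangle}{n\Sigma_{tt}}.\tag{4.2}$$
Set $b_0=0$, and $b_{t+1}=0$ if $\Sigma_{tt}=0$. Then $\sigma_t^2\to\Sigma_{tt}$.

**A reference iteration.** Let $q^0=x^0-x_0$ and
$$z_*^t=-Aq^t+b_tz_*^{t-1},\qquad h^t=q^t+A^{\mathsf T}z_*^t,\qquad q^{t+1}=\eta_t(h^t).$$
To write this in the form (3.1), define polynomials in $\lambda$ by $V_{-1}=0$, $V_0=1$ and
$$V_{k+1}=(1+\delta-\delta\lambda)V_k-\delta V_{k-1},\qquad P_k=(V_{k+1}-V_k)/\delta.$$
Then $P_{-1}=1/\delta$ and $P_k=\delta P_{k-1}-\lambda V_k$.

Under the Marchenko–Pastur law weighted by $\lambda$, the variable $(1+\delta-\delta\lambda)/\sqrt\delta$ has the standard semicircle law. The $V_k$ are rescaled Chebyshev polynomials, so
$$\mathbb E[\lambda V_kV_l]=\delta^k\mathbf 1\{k=l\}.$$
The recursion for $P_k$ gives $\mathbb EP_k=0$ for $k\ge0$. By its definition, $P_k$ is also orthogonal to $\lambda$ times any polynomial of degree less than $k$. It is therefore orthogonal to all polynomials of degree at most $k$, and $\mathbb EP_k^2=-\mathbb E[\lambda P_kV_k]$. Hence
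$$\mathbb E[P_kP_l]=\delta^{k-1}\mathbf 1\{k=l\},\qquad k,l\ge0.\tag{4.3}$$

Put $a^t=q^t-\delta b_th^{t-1}$ and $b_{s:t}=b_{s+1}\cdots b_t$. Induction on $t$ gives
$$z_*^t=-A\sum_{s\le t}b_{s:t}V_{t-s}(A^{\mathsf T}A)a^s,\qquad h^t=\sum_{s\le t}b_{s:t}P_{t-s}(A^{\mathsf T}A)a^s.\tag{4.4}$$
Represent $\lambda_j$ as a bounded measurable function $\lambda(\omega_j)$ of a standard normal. The second identity is then (3.1) with $\psi_{ts}=b_{s:t}P_{t-s}\circ\lambda$.

We check the hypotheses of Theorem 3.1 for $\bar a^t=\bar q^t-\delta b_t\bar h^{t-1}$. Each $\bar h^r$ is a multiple of $\bar h^{t-1}$ plus an independent centered vector. Thus (4.2) gives $\mathbb E\langle\bar a^t,\bar h^r\rangle=o(N)$. Expanding $\langle\bar q^t,\bar q^{t'}\rangle$ shows that the limits $\alpha_{tt'}$ exist and satisfy
$$\Sigma_{tt'}=\alpha_{tt'}/\delta+\delta b_tb_{t'}\Sigma_{t-1,t'-1}.$$
Iterating this identity and using (4.3) gives (2.5).

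Theorem 3.1 now gives the Gaussian approximation for $h^t$. Applied to the first identity of (4.4), it also gives
$$\frac1n\|z_*^t\|^2\to\sum_{s\le t}b_{s:t}^2\,\delta^{t-s-1}\alpha_{ss}=\Sigma_{tt}.$$

**Comparison with AMP.** We show by induction that $x^t-x_0-q^t$ and $z^t-z_*^t$ have norm $o_P(\sqrt N)$. Both vanish at $t=0$.

Given the claim at time $t$, boundedness of $\|A\|$ gives $\|y^t-x_0-h^t\|=o_P(\sqrt N)$. Also $\hat\sigma_t-\sigma_t\to0$. By (1.1), the claim follows for $x^{t+1}$.

The coefficient $\mathsf b_{t+1}$ is bounded. If $\Sigma_{tt}>0$, it converges in probability to $b_{t+1}$, as shown in Appendix A. If $\Sigma_{tt}=0$, then $\|z^t\|=o_P(\sqrt N)$. In both cases the claim follows for $z^{t+1}$.

This proves the first two conclusions. The third follows by using $h\mapsto\|\eta_t(h)\|/\sqrt n$ as a test function. ∎

### 4.2 Proof of Theorem 1.1

By scaling, (4.1) reads $\sigma_{t+1}^2=\sigma_t^2R_N(x_0/\sigma_t;\tau)/\delta$ when $\sigma_t>0$.

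(a) Choose $\tau$ and $\rho<1$ such that $R_N(\,\cdot\,;\tau)\le\rho\delta$ on $\mathcal X_N$ for all large $N$. Letting $\sigma\to0$ shows that $\eta(x_0;\tau,0)=x_0$ on $\mathcal X_N$, which settles the case $x^0=x_0$.

Otherwise normalize as above. Then $\sigma_t^2\le\rho^t$, and Theorem 4.1 gives the claim along every sequence of pairs $(x_0,x^0)$. This is equivalent to the stated uniform convergence.

(b) Fix $\tau$. For infinitely many $N$, some $x\in\mathcal X_N$ has $R_N(x;\tau)>\delta$.

If $R_N(0;\tau)<\delta$, continuity gives a point $x_0$ on the segment from $0$ to $x$ with $R_N(x_0;\tau)=\delta$. Then $\sigma_t=1$ for all $t$.

If $R_N(0;\tau)\ge\delta$, take $x_0=0$. Then $\sigma_t\ge1$, and each $\sigma_t$ stays bounded because (1.1) implies $R_N(0;\tau)\le4L^2$.

In either case take $x^0$ at distance $\sqrt n$ from $x_0$ and apply Theorem 4.1. ∎

## 5. Ensembles without a permutation

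*Proof of Theorem 1.2.* Let $\mathcal R$ be the union of the subspaces in the family. Fix a unit vector $e$ and let $\mathcal X_N=\{se:s\ge0\}$. For a small constant $\epsilon>0$, define
$$\eta(v;\sigma)=\Big(\langle e,v\rangle-\frac K\epsilon\big(\epsilon\sigma\sqrt N-\operatorname{dist}(v,\mathcal R)\big)_+\Big)_+e.$$
This denoiser has no tuning parameter. It satisfies the scaling relation and (1.1).

Consider one subspace, of codimension $d\ge cN$. Bound the Gaussian density on its orthogonal complement by $(2\pi)^{-d/2}$ and multiply by the volume of a ball. For every $x$, the probability that $x+Z$ lies within $\epsilon\sqrt N$ of this subspace is at most $(C\epsilon^2N/d)^{d/2}$, with $C$ absolute. For sufficiently small $\epsilon$, a union bound gives
$$\mathbb P\{\operatorname{dist}(x+Z,\mathcal R)<\epsilon\sqrt N\}\le\exp(-N).$$
For $x\in\mathcal X_N$,
$$\|\eta(x+Z;1)-x\|\le|\langle e,Z\rangle|+K\sqrt N\,\mathbf 1\{\operatorname{dist}(x+Z,\mathcal R)<\epsilon\sqrt N\}.$$
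The total risk is thus $O(1)$, so $M(\mathcal X|\eta)=0$.

Now work on the event in the hypothesis, and suppose that $x^t=0$. Then $y^t=A^{\mathsf T}z^t\in\mathcal R$, and
$$\langle e,y^t\rangle\le K\|z^t\|\le K\hat\sigma_t\sqrt N.$$
Hence $x^{t+1}=0$, whatever the value of $z^t$. ∎

## Appendix A. The memory coefficient

We supply the remaining step in the proof of Theorem 4.1. Suppose $\Sigma_{tt}>0$. At that point we know that $\hat\sigma_t^2\to\Sigma_{tt}$, and that $y^t-x_0$ and $x^{t+1}-x_0$ are within $o_P(\sqrt N)$ of $h^t$ and $\eta_t(h^t)$. Gaussian integration by parts in (4.2) gives
$$b_{t+1}=\lim\frac1n\mathbb E\operatorname{div}\eta_t(\bar h^t)\in[-L/\delta,L/\delta].$$

**Rule (H).** For a uniform sign vector $s$, the product $\langle s,v\rangle\langle s,v'\rangle$ has mean $\langle v,v'\rangle$ and second moment at most $3\|v\|^2\|v'\|^2$. The vectors $s_l$ are independent of $(y^t,x^{t+1},\hat\sigma_t)$. By Chebyshev's inequality, the estimate equals
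$$\frac{\langle h^t,\eta_t(h^t)\rangle}{n\Sigma_{tt}}+o_P(1).$$
Apply Theorem 3.1 to $\|h^t\pm\eta_t(h^t)\|/\sqrt n$ and polarize. The limit is $b_{t+1}$.

**Rule (D).** Let $\chi$ be the divergence of the block map. Then $\mathsf b_{t+1}=n^{-1}\sum_j\chi(y^t_{(j)}/\hat\sigma_t)$, where the sum is over blocks.

The function $\chi$ is locally Riemann integrable and has limits at infinity. For each $\epsilon>0$ there are therefore Lipschitz functions $\chi^-\le\chi\le\chi^+$, locally constant outside a ball, such that
$$\sup_\mu\mathbb E(\chi^+-\chi^-)(\mu+Z_{(1)})\le\epsilon.$$
The averages $n^{-1}\sum_j\chi^\pm(v_{(j)}/\sigma)$ are Lipschitz in $\log\sigma$, uniformly in $v$. For $\sigma$ bounded below, they are also $O(N^{-1/2})$-Lipschitz in $v$. Theorem 3.1 then places $\mathsf b_{t+1}$ within $C\epsilon+o_P(1)$ of $b_{t+1}$. Since $\epsilon$ is arbitrary, $\mathsf b_{t+1}\to b_{t+1}$ in probability. ∎
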